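# One language can uncouple every target, and the price is program length

Claude

*Autonomous unpublished manuscript*

**Significance.** Hill climbing recovers any sequence that is stored symbol by symbol, but then nothing is compressed. Short programs compress, but a climber gets stuck among them. We show that one can nearly have both. Every family of targets has a language with almost minimal programs in which no climber is ever stuck. Some extra length is unavoidable. In any language, there are two sequences such that passing from one to the other by small edits, without losing score, needs a program half as long again as their Kolmogorov complexity.

**Abstract.** Silva's coupling barrier bounds the cost of program search in a given language. We ask whether a language chosen before the target is known can remove the coupling for all targets at once. For every family of $2^n$ binary sequences of length $N$, we construct a language with programs of $O(n\log\log N)$ bits, divided into fields of $O(\log^2N)$ bits, whose coupling width is exactly one for every target and every baseline that misses it. We also prove a conservation law. For almost all families with $N\ge 2n^3$, program length plus the logarithm of the number of mutants per program is at least $3n/2-O(\log N)$. This holds even if we require only some path between each two targets that never loses score, and for that requirement the constant $3/2$ and the one-for-one exchange rate are optimal. If every program must be improvable one output symbol at a time, the optimal worst-case length is $(1+o(1))\,n\log(N/n)$.

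---

A family of $2^n$ sequences of length $N$ has two obvious languages. In the first, a program is the $n$-bit index of a sequence. No language is shorter, but the score of one index need not say anything about its neighbors. In the second, a program lists all $N$ symbols. Every wrong program can then be improved by changing one bit, and nothing has been compressed.

Silva [1] measures the difficulty of the first situation by the coupling width, the largest number of fields that have to move jointly for the score to respond. His conservation law concerns one target, scored by exact reproduction, and charges a reformulation for what it knows about that target. It leaves out a language that knows nothing about which target was chosen, is scored by matched symbols, and pays by making its programs longer. How much longer must they be?

We prove that a factor $O(\log\log N)$ always suffices and that a factor $3/2$ can be necessary. The family is arbitrary. It may be the set of outputs of a register-machine frame, or the set of all sequences of Kolmogorov complexity at most $n$.

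The closest earlier results concern navigable graphs, which let greedy search reach each of $M$ given points. Diwan, Gou, Musco, Musco and Suel [2] showed that about $M^{3/2}$ edges are sufficient and, for random points, necessary. Their graphs have no vertices other than the given points. A language may contain any number of auxiliary programs with arbitrary outputs, called Steiner points in that literature. We show that the exponent $3/2$ survives them. We also show that $M^{O(\log\log N)}$ of them reduce the maximum degree to $N^{O(\log N)}$ for every subset of the cube.

## 1. Languages and Their Coupling Width

A language for a family $C$ is a finite set of programs. Each program has an output of length $N$ and a list of mutants, and every member of $C$ is the output of some program. The length $L$ of the language is the logarithm of its number of programs, and its degree $D$ is the largest number of mutants. In a field language, as in [1], a program consists of $m$ fields with $d$ values each, and a mutation changes one field. The score of a program is the number of target symbols it matches.

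We study three requirements, in increasing order of strength.

- A language is **passable** if each target can be reached from each other target by mutations that never take the score below its initial value.
- It is **smooth** if, for every target, every program that misses the target has a mutant with a higher score.
- It is **$w$-gradual** if that mutant can be chosen to alter at most $w$ output symbols.

Smoothness applies to the auxiliary programs too. A program added to help the climb toward one target becomes a new baseline for all the others, and it may need further programs to lead away from it. The difficulty is to make this process stop.

Small coupling width is a case of smoothness. Width zero marks a baseline with no coupled set. If the width lies between $1$ and $r$ at every baseline that misses the target, then changes of at most $r$ fields give a smooth language.

## 2. Results

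Table 1 collects the bounds. Statements and proofs are in SI Appendix A.

**Table 1.** Least possible length $L$ for the worst family of $2^n$ targets, when $N=n^c$ for a constant $c>3$ and $D=2^{o(n)}$.

| Score | Requirement | Lower bound | Upper bound |
|---|---|---|---|
| prefix | smooth | $n$ | $n$ |
| match | passable | $(3/2-o(1))n$ | $(3/2+o(1))n$ |
| match | smooth, or width one | $(3/2-o(1))n$ | $O(n\log\log N)$ |
| match | 1-gradual | $(1-o(1))n\log(N/n)$ | $(1+o(1))n\log(N/n)$ |

### 2.1 Every Family Has a Short Language of Width One

For every $k\ge1$ there is a field language of coupling width one with
$$L=O\Big(n\log\log N+\frac{n\log N}{k}\Big),\qquad \log d=O(k\log N)$$
(Theorem 1). From any baseline, hill climbing then finds a generating program with $N^{O(k)}$ score queries.

A program names a member of $C$ and a set of corrections. The climber corrects a sample of $O(n)$ wrong positions, which tells it enough to jump to a better member of $C$. At an arbitrary baseline, however, the corrections may come from samples of many other targets. They cannot be discarded when they happen to be right, since the score would fall. We trade them away, $k$ old corrections for $k+1$ new ones, in an order that keeps their description short.

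### 2.2 Length and Search Obey a Conservation Law

For almost all families with $N\ge2n^3$, every passable language satisfies
$$L+\log D\ \ge\ \tfrac32\,n-3\log N-O(1)$$
(Theorem 2). Against this budget, each bit of program length removes at most one bit of neighborhood search. Theorem 3 attains the budget, up to $o(n)$, for every family and for $\log N\ll\log D\le n/2$.

The proof looks at the step where the output ceases to resemble its starting point. That step nearly determines both the start and the target, so few journeys can share it. One consequence is that program bloat is sometimes forced on every machine (Corollary 2).

### 2.3 Gradual Change Costs a Logarithmic Factor

The jumps of Section 2.1 cannot be avoided. With one output symbol changed at a time, the optimal length is asymptotic to $n\log(N/n)$ (Theorem 4). In the range of Table 1, a smooth language of length $O(n\log\log N)$ for a random family must rely on mutations that rewrite $N^{\Omega(1/\log\log N)}$ symbols.

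### 2.4 The Prefix Score Costs Nothing

The engine of [1] counts matches only up to the first error. For that score, length $n$ and degree $N$ suffice (Proposition 1). The price is caused by partial credit scattered over the sequence, which a climber must keep while it changes its program.

## 3. Discussion

Coupling is not forced by the targets. A single language removes it for a whole family and keeps almost all of the compression. What is forced is redundancy, of half a bit per bit for passable languages of small degree and of a logarithmic factor for gradual ones.

The results have three limits. First, they count program bits and score queries. If one-way functions exist, the interpreter cannot always be efficient (Remark 1). Second, width one refers to the rigid coupling width of [1]. We do not bound its relaxed variant, which also treats partial changes that lower the score as coupled. Third, the third row of Table 1 is not tight. We do not know whether every family has a smooth language of length $O(n)$ and degree $2^{o(n)}$. Random families do, with an optimal constant between $3/2$ and $2$ (Remark 2).

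There is no conflict with the law of [1]. Our languages have outputs outside $C$ and many improving assignments, so they fall outside its hypotheses.

## Materials and Methods

We use the inequalities of Hoeffding, Bernstein and Chebyshev, the entropy lower bound on binomial coefficients, and two published theorems.

**In-place computation** (Burckel, Gioan and Thomé [3], Theorem 13). Let $T=4m-3$ and let $c_1,\dots,c_T$ be the sequence $1,\dots,m,\dots,1,\dots,m,\dots,1$. Every map $[q]^m\to[q]^m$ is a composition $\pi_T\circ\dots\circ\pi_1$ in which $\pi_t$ alters only coordinate $c_t$.

**Two-step navigation** ([2], Theorem 1). Any $M$ points of a metric space carry a directed graph with $O(M^{3/2}\sqrt{\log M})$ edges and the following property. For distinct points $v,s$ there is an edge $v\to s$, or a path $v\to u\to s$ with $\operatorname{dist}(u,s)\le\operatorname{dist}(v,s)$.

---

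# SI Appendix A. The Smoothing Theorem and the Conservation Law

## A1. Definitions

Logarithms are to base 2, $\operatorname{dist}$ is Hamming distance, and $K$ is prefix Kolmogorov complexity. We identify a binary string with its set of ones, so $x\oplus y$ is the set of positions where $x$ and $y$ differ. Throughout, $n$ and $N$ are integers with $N\ge8$ and $\log N\le n\le N$, and $C\subseteq\{0,1\}^N$ has $2\le|C|\le2^n$. The match score of an output $x$ against $s$ is $N-\operatorname{dist}(x,s)$.

**Definition 1 (Language).** A language for $C$ is a directed graph on a finite set $P$, with a map $U:P\to\{0,1\}^N$ whose image contains $C$. Out-neighbors are called mutants. The length is $L=\log|P|$ and the degree $D$ is the largest out-degree. In a field language, $P=[d]^m$ and the mutants are the single-field changes.

**Definition 2 (Requirements).** A language is

1. *passable* if, for all $v,s\in C$, some path from a program with output $v$ to a program with output $s$ has all its outputs within distance $\operatorname{dist}(v,s)$ of $s$;
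2. *smooth* if, for all $s\in C$, each $p$ with $U(p)\ne s$ has a mutant $p'$ with $\operatorname{dist}(U(p'),s)<\operatorname{dist}(U(p),s)$;
3. *$w$-gradual* if such a $p'$ can always be chosen with $\operatorname{dist}(U(p),U(p'))\le w$.

**Definition 3 (Coupling width [1]).** Fix a target and a baseline assignment. A set of fields is coupled if some change within it raises the score, while every change within a proper subset leaves the score as it was. The width $\kappa$ is the largest size of a coupled set, or $0$ if there is none.

## A2. From Mutation Graphs to Fields

Any mutation graph can be simulated by single-field changes. Every assignment is a possible baseline, so the simulation must have no invalid states.

**Lemma 1 (Field simulation).** For every language and every $m\ge1$ there is a surjection $\nu:[d]^m\to P$ with
$$\log d\le L/m+8\log(D+1)+\log m+4$$
and the following property. For each assignment $\alpha$ and each mutant $p'$ of $\nu(\alpha)$, some single-field change $\alpha'$ of $\alpha$ has $\nu(\alpha')=p'$.

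*Proof.* Let $q=\lceil2^{L/m}\rceil$ and fix a surjection $\rho:[q]^m\to P$. Choose maps $g_0,\dots,g_D$ of $[q]^m$ such that $g_0$ is the identity and every mutant of $\rho(y)$ equals $\rho(g_a(y))$ for some $a$. For a word $\sigma$, let $g_\sigma$ apply the maps named by its letters from left to right. For each word of length $T=4m-3$, fix an in-place decomposition $g_\sigma=\pi^\sigma_T\circ\dots\circ\pi^\sigma_1$.

An assignment consists of a vector $y\in[q]^m$, two words $\sigma^0,\sigma^1$ of length $T$, and residues $r_1,\dots,r_m$ modulo $2T$. Field $i$ holds $y_i$, $r_i$ and the letters $\sigma^0_t,\sigma^1_t$ with $c_t=i$, padded to eight letters. Thus $d=2Tq(D+1)^8$.

Write $\sum_i r_i\equiv eT+t$ with $e\in\{0,1\}$ and $0\le t<T$. Let $\tau$ be the first $t$ letters of $\sigma^{1-e}$, and put
$$z=\pi^{\sigma^e}_T\circ\dots\circ\pi^{\sigma^e}_{t+1}(y),\qquad \nu(\alpha)=\rho(g_\tau(z)).$$
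When all letters and residues are zero, $\nu(\alpha)=\rho(y)$, so $\nu$ is onto.

To apply $g_a$, replace $y$ by $\pi^{\sigma^e}_{t+1}(y)$, set $\sigma^{1-e}_{t+1}=a$, and add one to $r_{c_{t+1}}$. Only field $c_{t+1}$ changes. If $t+1<T$, then $z$ is unchanged and $\tau$ becomes $\tau a$. If $t+1=T$, then the new $y$ is $z$, the counter reads $(1-e,0)$, and $\sigma^{1-e}=\tau a$. In both cases $\nu(\alpha')=\rho(g_a(g_\tau(z)))$. ∎

## A3. The Smoothing Theorem

**Theorem 1 (Smoothing Theorem).** For every $C$ and every integer $k\ge1$ there is a smooth field language with
$$L=O\big(n\log\log N+(n/k)\log N\big),\qquad\log d=O(k\log N),$$
in which $\kappa=1$ for every target $s\in C$ and every baseline whose output is not $s$. The language is computable from $C$ and $k$.

The proof uses three lemmas. Put $\ell=\lceil\log N\rceil$, $a=15n$ and $b=60a$. A *difference set* is a set $v\oplus s$ with $v,s\in C$. There are at most $4^n$ of them.

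**Lemma 2 (Samples).** There are sets $[N]=W_0\supseteq W_1\supseteq\dots\supseteq W_\ell$ such that every difference set $Z=v\oplus s$ has the following properties.

1. There is a least index $j(Z)\le\ell$ with $|Z\cap W_{j(Z)}|\le b$.
2. If $Z\neq\emptyset$ and $s'\in C$ agrees with $s$ on $W_{j(Z)}$, then $\operatorname{dist}(s,s')<|Z|/9$.
3. $|Z\setminus W_1|\ge|Z|/4-a$.

*Proof.* Form $W_j$ by keeping each element of $W_{j-1}$ independently with probability $1/2$. Then $|Z\cap W_j|$ is binomial with mean $\mu=2^{-j}|Z|$. By Bernstein's inequality, it deviates from $\mu$ by more than $t=\mu/2+a$ with probability at most
$$2\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big)\le2e^{-a/5}=2e^{-3n}.$$
Since $\ell\le n$ and $2n4^ne^{-3n}<1$, some outcome satisfies
$$\tfrac12\,2^{-j}|Z|-a\ \le\ |Z\cap W_j|\ \le\ \tfrac32\,2^{-j}|Z|+a\tag{1}$$
for all $Z$ and $j$. Taking $j=\ell$ gives property 1, and taking $j=1$ gives property 3.

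For property 2, let $j=j(Z)$. If $j=0$, then $s'=s$. Otherwise, the difference set $s\oplus s'$ misses $W_j$, so (1) gives $\operatorname{dist}(s,s')\le2a2^j$. By minimality of $j$, we have $b<|Z\cap W_{j-1}|\le3\cdot2^{-j}|Z|+a$, and hence $|Z|>18a2^j$. ∎

The *sample* of $Z$ is $I(Z)=Z\cap W_{j(Z)}$. A *patch* is either a sample or a difference set of size at most $9b$. There are at most $2\cdot4^n$ patches, each of size at most $9b$.

The *level* $\lambda(i)$ of a position is the largest $j$ with $i\in W_j$. Its *weight* is $\omega(i)=(1+1/k)^{-\lambda(i)}$, and the weight of a set is the sum over its elements. Weights of positions lie in $[1/R,1]$, where $R=(1+1/k)^\ell$. Put
$$h=\lceil\log(R\ell)\rceil=O(\log\ell+\ell/k).$$

**Definition 4 (Admissible set).** A set $E\subseteq[N]$ is admissible if there are patches $I_1,\dots,I_h$ whose remainders $E_i=E\setminus(I_1\cup\dots\cup I_i)$ satisfy
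$$\omega(E_i)\le b\,2^{-i}\qquad(0\le i\le h).$$

Subsets of admissible sets are admissible. So is any set of at most $b$ positions inside a single patch.

**Lemma 3 (Counting).** There are $2^{O(nh)}$ admissible sets.

*Proof.* The set $E$ is determined by its patches, its intersection with each of them, and $E_h$. The first two items allow at most $(2\cdot4^n2^{9b})^h$ choices. Also $|E_h|\le R\,\omega(E_h)\le b/\ell$, which allows at most $(N+1)^{b/\ell}\le4^b$ choices. ∎

**Lemma 4 (Exchange).** Let $Z$ be a difference set with sample $I$, and let $E\subseteq Z$ be admissible with $|I\setminus E|>k$. Then some admissible $E'\subseteq Z$ has $|E'|>|E|$ and $|E\oplus E'|\le2k+1$.

*Proof.* Choose $A\subseteq I\setminus E$ with $|A|=k+1$. We find $B\subseteq E$ with $|B|\le k$ such that $E'=(E\setminus B)\cup A$ is admissible.

If $|E\setminus I|\le k$, take $B=E\setminus I$. Then $E'\subseteq I$ and $|I|\le b$, so $E'$ is admissible.

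Otherwise, fix patches that witness the admissibility of $E$, and let $i\le h$ be the largest index with $|E_i\setminus I|>k$. Choose $B\subseteq E_i\setminus I$ with exactly $k$ elements. If $i<h$, choose it to contain $E_{i+1}\setminus I$, which has at most $k$ elements.

Let $j=j(Z)$. The elements of $A$ have level at least $j$. The elements of $B$ lie in $Z\setminus W_j$, so they have level at most $j-1$. Hence
$$\omega(A)\le(k+1)(1+1/k)^{-j}=k(1+1/k)^{-(j-1)}\le\omega(B).$$
Keep the patches $I_1,\dots,I_i$. For $t\le i$ we have $B\subseteq E_t$, and therefore
$$\omega(E'_t)\le\omega(E_t)-\omega(B)+\omega(A)\le b\,2^{-t}.$$
If $i=h$, this finishes the proof.

If $i<h$, the choice of $B$ gives $E'_i\subseteq I_{i+1}\cup I$. One of these two patches covers at least half the weight of $E'_i$. Make it the new $(i+1)$st patch, so that $\omega(E'_{i+1})\le b\,2^{-i-1}$. Put the other patch in all later places. Every later remainder is then empty. ∎

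*Proof of Theorem 1.* We first build a smooth language on
$$V=\{v\oplus E: v\in C,\ E\text{ admissible}\},$$
where each program is its own output. A program $x$ has two kinds of mutants.

- An *edit* leads to any member of $V$ within distance $2k+1$ of $x$.
- For each $j\le\ell$ and each string $y$ within distance $k$ of $x$, a *jump* leads to the lexicographically first member of $C$ that agrees with $y$ on $W_j$, if there is one.

We have $C\subseteq V$ and $D=N^{O(k)}$, and Lemma 3 gives $\log|V|=O(nh)$.

Let $x=v\oplus E$ differ from the target $s\in C$. Put $Z=v\oplus s$ and $I=I(Z)$. If $E\not\subseteq Z$, deleting an element of $E\setminus Z$ is an improving edit. We may therefore assume $E\subsetneq Z$, so that $\operatorname{dist}(x,s)=|Z\setminus E|$. Three cases remain.

*Case 1: $|I\setminus E|>k$.* Lemma 4 gives an improving edit to $v\oplus E'$.

*Case 2: $|I\setminus E|\le k$ and $|Z\setminus E|\ge|Z|/9$.* The string $y=x\oplus(I\setminus E)$ agrees with $s$ on $W_{j(Z)}$. So some jump leads to an $s'\in C$ that agrees with $s$ there. By Lemma 2, $\operatorname{dist}(s',s)<|Z|/9\le\operatorname{dist}(x,s)$.

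*Case 3: $|Z\setminus E|<|Z|/9$.* Positions outside $W_1$ have weight one, so $E$ contains at most $b$ of them. By Lemma 2,
$$|Z|/9>|Z\setminus E|\ge|Z|/4-a-b.$$
It follows that $|Z|<\frac{36}{5}(a+b)<9b$ and $|Z\setminus E|<b$. Thus $Z$ is a patch and $Z\setminus E$ is admissible. Since $x=s\oplus(Z\setminus E)$, deleting one element of $Z\setminus E$ is an improving edit.

The language on $V$ is therefore smooth.

We now pass to fields. If $k\log N>n$, a single field with one value for each member of $C$ proves the theorem. Otherwise, apply the construction to the targets with their first symbol deleted. It used only the assumption $\log N\le n$, which still holds. Apply Lemma 1 with $m=1+\lfloor\log|V|/(k\log N)\rfloor$. This gives a smooth field language with $\log d=O(k\log N)$ and $L=O(\log|V|+k\log N)=O(nh)$.

Add one bit to each field, and let the parity of these bits be the first output symbol. The language remains smooth, because the first symbol and the remaining symbols can be corrected separately. Each field now has a change that alters the score, so no set of two or more fields is coupled. By smoothness, some single field is coupled at every baseline that misses the target. Hence $\kappa=1$. Every choice above can be made by finite search. ∎

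**Remark 1 (The cost of interpretation).** Let $C$ be the range of a pseudorandom generator from $n$ to $N=n^2$ bits, and take $k=1$. If the language had a polynomial-time interpreter, hill climbing would run in polynomial time. It would reach every member of $C$, but would reach a uniform string with probability at most $2^{L-N}$. This would break the generator. The argument is that of Proposition 16 of [1].

## A4. The Conservation Law

A *random family* is the set of entries of a list of $2^n$ independent uniform strings. Counts of entries include multiplicity, and "with high probability" refers to $n\to\infty$. The next lemma controls all possible outputs at once, so a language may be chosen after the family is known.

**Lemma 5 (Small sets hold few entries).** Fix at most $5^N$ subsets of $\{0,1\}^N$, each of density at most $1/M$. With probability at least $1-5^N/N!$, each contains fewer than $N$ entries of a list of $M$ independent uniform strings.

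*Proof.* A given set contains at least $N$ entries with probability at most $\binom MN M^{-N}\le1/N!$. ∎

**Theorem 2 (Conservation law).** Let $N\ge2n^3$. With high probability, a random family $C$ has the following property. Let $G$ be a set of ordered pairs of strings. Suppose that, for all $v,s\in C$, some walk from $v$ to $s$ with steps in $G$ stays within distance $\operatorname{dist}(v,s)$ of $s$. Then
$$|G|=\Omega\big(2^{3n/2}/N^3\big).$$
In particular, every passable language for $C$ has $L+\log D\ge\frac32n-3\log N-O(1)$.

*Proof.* Write strings as $\pm1$ vectors and put $\operatorname{cor}(x,y)=\langle x,y\rangle/N$. Split the list into $M=2^{n-1}$ *starts* and $M$ *goals*. Let $\theta=\sqrt{n\ln2/N}$, and let $\delta$ be the least attainable correlation that is at least $\theta$. Then $\delta\le\theta+2/N\le1/n$. We establish three properties, each with high probability.

(a) *There are $\Omega(2^{3n/2}/N)$ pairs of a start $v$ and a goal $s$ with $\operatorname{cor}(v,s)=\delta$.* By the entropy bound, a given pair has this correlation with probability
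$$p\ge\frac1{N+1}\exp\big(-N(\delta^2/2+\delta^4)\big)=\Omega(2^{-n/2}/N).$$
Here we used $N\delta^2=n\ln2+O(1)$ and $N\delta^4=O(1)$. The $M^2$ events are pairwise independent, and $M^2p\to\infty$ because $N\le2^n$. Chebyshev's inequality gives (a).

(b) *For every string $x$, fewer than $N$ starts $v$ have $\operatorname{cor}(v,x)>1/n$.* By Hoeffding's inequality, such strings $v$ have density at most $e^{-N/(2n^2)}\le e^{-n}$. Apply Lemma 5.

(c) *For all strings $v,y$ with $\operatorname{cor}(v,y)\le1/n$, fewer than $N$ goals have correlation at least $\theta$ with both.* Such a goal $s$ has $\langle s,v+y\rangle\ge2\theta N$, and $\|v+y\|^2\le2N(1+1/n)$. By Hoeffding's inequality, the strings satisfying this condition have density at most
$$\exp\Big(-\frac{\theta^2N}{1+1/n}\Big)=2^{-n^2/(n+1)}\le\frac1M.$$
Apply Lemma 5.

Take a pair $(v,s)$ from (a), and consider its walk. The correlation with $v$ begins at $1$ and ends at $\delta\le1/n$. So some step $(x,y)\in G$ has
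$$\operatorname{cor}(v,x)>1/n\ge\operatorname{cor}(v,y).$$
Charge the pair to this step. The walk never moves farther from $s$ than $v$ is, so $\operatorname{cor}(y,s)\ge\operatorname{cor}(v,s)\ge\theta$.

Given the step $(x,y)$, property (b) leaves fewer than $N$ choices of $v$. Given also $v$, property (c) leaves fewer than $N$ choices of $s$. Each step is therefore charged fewer than $N^2$ times, and (a) gives the bound on $|G|$.

For a language, let $G$ be the set of output pairs of its edges. It has at most $2^LD$ elements. ∎

**Corollary 1 (Form in coupling width).** Suppose a field language for such a family has $1\le\kappa\le r$ for every target and every baseline that misses it. Then
$$L+r\log(md)\ge\tfrac32n-3\log N-O(1).$$

*Proof.* Changes of at most $r$ fields give a smooth, hence passable, language of degree at most $(md)^r$. ∎

**Corollary 2 (Forced bloat).** For large $n$ and $2n^3\le N\le2^n$, there are $v,s\in\{0,1\}^N$ with $K(v),K(s)\le n+O(\log N)$ and the following property. Fix any machine. Let $p_0,\dots,p_T$ be programs with $N$-bit outputs that begin at $v$, end at $s$, and never score below $v$ against $s$. Then for some $t$,
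$$|p_t|+K(p_{t+1}\mid p_t)\ge\tfrac32n-O(\log N).$$

*Proof.* Once its constant is fixed, the property in Theorem 2 is decidable. Take the first family that has it. Its members have complexity at most $n+O(\log N)$.

For a large constant $c$, the set $G=\{(x,y):K(x,y)<\frac32n-3\log N-c\}$ is smaller than Theorem 2 permits. So for some $v,s$ in the family, every walk of the stated kind has a step outside $G$. The outputs of $p_t$ and $p_{t+1}$ have joint complexity at most $|p_t|+O(\log(|p_t|+2))+K(p_{t+1}\mid p_t)$. The claim follows if $|p_t|\le2n$, and it is immediate otherwise. ∎

For passable languages the law cannot be improved, even when the paths must rise strictly.

**Theorem 3 (The law is attained).** For every $C$ and every integer $1\le\beta\le n/2$ there is a language with
$$\log D\le\beta+O(\log N),\qquad L\le\tfrac32n-\beta+O\big((n/\beta)\log N\big),$$
in which, for all $v,s\in C$, a path of strictly increasing score leads from a program for $v$ to a program for $s$.

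*Proof.* Take a two-step navigation graph on $C$. For each $v$, arrange its out-neighbors as the leaves of a tree with fan-out at most $2^\beta$ and depth $T=\lceil n/\beta\rceil$. Grouping nodes level by level uses at most $T+2^{1-\beta}\deg(v)$ internal nodes. Identify each leaf $u$ with the root of the tree of $u$. There are then $O(n2^{3n/2-\beta})$ nodes in all.

A program is an internal node of the tree of some $v$, together with a list $O$ of at most $4T$ pairs of a position and a symbol. Its output $v[O]$ is $v$ overwritten by $O$. A mutation moves to a child and appends at most two pairs, if there is room. There are at most $(2N+1)^{4T}$ lists and $2^\beta(2N+1)^2$ mutants per program, which gives the stated bounds.

Start at the root of $v$ with the empty list, and follow the route of at most two edges to $s$. Append only pairs that agree with $s$, and stop as soon as the output is $s$.

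While descending the tree of $v'$ toward the leaf $u$, let $X$ and $Y$ be the sets of wrong positions of $v'[O]$ and $u[O]$. At the root, $|Y|\le|X|$. On the first edge this is the navigation property, and on the second edge $Y=\emptyset$.

At each step, correct a position of $X\cap Y$ if there is one. Otherwise correct one position of $X$, and also one of $Y$ if $Y\neq\emptyset$. The new sets satisfy $|Y'|\le|X'|=|X|-1$. The invariant is preserved, and the score rises whether the new node belongs to the tree of $v'$ or is the root of $u$. The route has at most $2T$ steps, so the list never overflows, and it ends with output $s$. ∎

**Remark 2 (Smooth languages for random families).** Let a program be a member of $C$ with its first $n$ symbols overwritten arbitrarily. Let a mutation flip one of these symbols, or jump to any member of $C$ that shares all $n$ of them. This language is smooth and has $L\le2n$. For a random family, Lemma 5 gives $D\le n+N$ with high probability.

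## A5. Gradual Languages and the Prefix Score

**Theorem 4 (The price of gradual change).**

1. Every $C$ has a 1-gradual language with $D\le N$ and $L\le n+(n+1)\lceil\log(N/n)\rceil$.
2. Let $144n\le N\le2^{n-1}$. With high probability, for every $w\ge1$, every $w$-gradual language for a random family has
$$L\ge(n-\log N-1)\Big\lfloor\frac{\log(N/144n)}{\log(w+1)}\Big\rfloor.$$

For $w=1$, both bounds are $(1+o(1))\,n\log(N/n)$ when $\log N=o(n)$ and $N/n\to\infty$.

*Proof.* (1) For an interval $J$ of positions, let $C_J$ be the set of restrictions of the targets to $J$. If $|J|\le n$, put $V_J=\{0,1\}^J$. Otherwise split $J$ into nearly equal halves $J_0,J_1$ and put
$$V_J=(V_{J_0}\times C_{J_1})\cup(C_{J_0}\times V_{J_1}).$$
Then $C_J\subseteq V_J$, and each level of the recursion adds at most $n+1$ to $\log|V_J|$.

We claim that if $x\in V_J$ differs from $s\in C_J$, then one of its wrong symbols can be corrected without leaving $V_J$. This is clear for $|J|\le n$. Suppose one half of $x$ is not the restriction of a target. Then that half differs from $s$ and the other half is such a restriction, so we correct the former by induction. If both halves are restrictions of targets, we correct a half that differs from $s$. The set $V_{[N]}$, with single-symbol changes as mutations, is the required language.

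(2) Say that $s$ *drives* a pair of distinct strings $(x,y)$ if
$$\operatorname{dist}(x,s)-\operatorname{dist}(y,s)\ge\sqrt{2n\operatorname{dist}(x,y)}.$$
For uniform $s$, the left side is a sum of $\operatorname{dist}(x,y)$ independent signs, so this event has probability at most $e^{-n}$. A ball of radius $N/4$ has density at most $e^{-N/8}\le2^{-n}$. By Lemma 5, with high probability each pair is driven by fewer than $N$ entries, and each such ball contains fewer than $N$ entries.

Let $H$ be the floor in the statement. Put $z_0=0$ and
$$z_i=\big\lceil\sqrt{w+1}\,z_{i-1}+\sqrt{2nw}\,\big\rceil,\qquad S_i=z_i^2,\qquad t_i=S_i-S_{i-1}.$$
Summing a geometric series gives $z_i\le6\sqrt n\,(w+1)^{i/2}$, so $t_i\le S_H\le N/4$ for $i\le H$. Also $z_i(z_i-\sqrt{2nw})\ge(w+1)z_{i-1}^2$, which says that
$$t_i-wS_{i-1}\ge\sqrt{2nwS_i}.\tag{2}$$

Fix a starting program. Fix also a rule that, given a program and a target, selects an improving mutant altering at most $w$ symbols. Run stages $i=H,H-1,\dots,1$. In stage $i$, choose an entry $s_i$ at distance more than $N/4$ from the current output. Take $t_i$ steps toward it, stopping early if it is reached. Either way, the distance to $s_i$ falls by at least $t_i$. There are at least $(2^n-N)^H$ sequences of choices.

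Let $x_i$ be the output before stage $i$, and let $y$ be the final output. The later stages alter at most $wS_{i-1}$ symbols, so
$$\operatorname{dist}(x_i,s_i)-\operatorname{dist}(y,s_i)\ge t_i-wS_{i-1},\qquad\operatorname{dist}(x_i,y)\le wS_i.$$
By (2), $x_i\ne y$ and $s_i$ drives $(x_i,y)$. The earlier choices determine $x_i$. Given them and $y$, there are therefore fewer than $N$ possibilities for $s_i$.

Each final output thus arises from at most $N^H$ sequences of choices. Hence
$$2^L\ge\big((2^n-N)/N\big)^H\ge(2^{n-1}/N)^H.\qquad∎$$

**Proposition 1 (Prefix score).** If the score is the length of the longest correct prefix, every $C$ has a language with $L\le n$ and $D\le N$ in which every program that misses the target has an improving mutant.

*Proof.* The programs are the members of $C$. For each $v$ and each position $i$, give $v$ as a mutant one member of $C$ that first differs from $v$ at $i$, if there is one. If $v$ first differs from the target at $i$, this mutant exists and is correct through position $i$. ∎

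# SI Appendix B. Prior Bounds and Borrowed Ideas

The first line of related work concerns navigable graphs. The lower bound of [2] counts edges through the small overlap of two neighborhoods among random points, and property (c) in the proof of Theorem 2 adapts that idea. Waizer and Danieli [4] give point sets that need $\Omega(M^{3/2})$ edges. Neither bound allows Steiner points, whose neighborhoods can overlap almost completely. Our proof handles them by choosing one step on each walk and comparing its endpoint with the start. Daliri et al. [5] show that Steiner points do help greedy search, giving sublinear time for approximate nearest neighbors. Conroy et al. [6] obtain out-degree two in Euclidean space when the search may move away from the target. This shows that the restriction on losing score in Theorem 2 is essential.

The second line concerns encodings of fitness landscapes. The square encoding of Klemm, Mehta and Stadler [7] removes strict local optima by keeping a second candidate for exploration, but it leaves plateaus. In Valiant's model of evolvability [8], Feldman [9] stores the state of a learning algorithm in the representation. That theory asks for representations of polynomial size, a standard that the literal encoding already meets when size is measured against $N$. Our question is how close the length can come to $\log|C|$.

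Several ingredients are adapted from other settings. Testing Hamming distance at geometric scales is familiar from Kushilevitz, Ostrovsky and Rabani [10]. The halving remainders of Definition 4 resemble the logarithmic method of Bentley and Saxe [11]. Lemma 1 combines [3] with the device of a checkpoint and a log of moves, used in trajectory codes [12]. Proposition 1 is prefix routing [13], and is included for contrast.
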